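# Self-attention on a Random Walk Selects Few Tokens, and the QK-eigenspectrum Counts Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized attention lets each query pick a few tokens, but a layer is expressive only if different queries pick different ones. We ask how many tokens a whole layer attends to in the random-walk model of Bao, Hataya, and Karakida. The count we use is the rank of the attention matrix for hardmax, and its total sensitivity for softmax. For $T$ tokens and a non-degenerate query-key matrix $W$, we prove that its expectation is $O(\min\{\xi_+,\sqrt T\}+\log^3T)$, where $\xi=\operatorname{tr}(W)/\|W\|_{\mathrm F}$. The bound holds uniformly in the dimension and the temperature. It is attained unless the temperature is very high or $\xi$ is very negative, and we find the exact constant of the first term. For example, standard softmax attention with $W=I_d$ attends to $(1+o(1))\sqrt{2\pi d}$ tokens when $\log^6T\ll d\ll T$. For a fixed $W$ of rank $k$, the hardmax attention matrix has expected rank of order $(\log T)^{\min\{k,4\}-1}$. Thus the convex-hull bound $(\log T)^{k-1}$ is sharp up to rank four and never beyond.

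## 1 Introduction

Self-attention has two well-known failure modes. In rank collapse, different tokens receive nearly the same representation [1]. In entropy collapse, each query concentrates on very few keys [2]. Bao, Hataya, and Karakida [3] related both to the eigenspectrum of the query-key matrix. They modeled tokens by a Gaussian random walk, analyzed the last query with a linearized softmax, and argued that a spectrum concentrated around a non-zero mean helps against both failures.

A single query cannot reveal whether all queries localize on the *same* tokens. The issue is particularly sharp in the random-walk model. Nearby queries are almost parallel, and the queries are built from the same increments as the keys. This leads to two questions:

(Q1) *How many* tokens does the whole layer attend to?

(Q2) *How much* can the eigenspectrum increase this number?

Two lines of work bear on them. The first is geometric. Hardmax attention selects vertices of the convex hull of the keys [4], and the hull of a $T$-step walk in fixed dimension $k$ has on average $\sim2(\log T)^{k-1}/(k-1)!$ vertices [5]. As far as we know, this is the best available bound for (Q1). It does not cover softmax, and the vertex count is of order $T$ once $k$ exceeds $\log T$. The second line studies spectra and critical temperatures of attention for tokens without temporal correlation [6–10]. Closest to our question, Yang [10] shows that for i.i.d. Gaussian tokens in fixed dimension, two low-temperature queries choose the same key with probability of order $(\log T)^{-(k-1)/2}$, where $k$ is the rank of the query-key matrix. In both lines, each additional dimension raises the exponent.

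We show that for self-attention on a random walk, the exponent stops growing at rank four. We define the number of attended tokens in Section 3 and determine it in Section 4, with the exact softmax and with constants that do not depend on the dimension. Apart from a term of order $\log^3T$, it is governed by the ratio $\xi$ introduced in [3]. Section 5 draws the consequences for the two collapses and for causal masks. The appendices prove all the theorems.

## 2 Setup

**Notation.** Throughout, $T\ge3$, $L=\log T$, $[T]=\{1,\dots,T\}$, $a\wedge b=\min\{a,b\}$, and $a_+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, and $g$ is a standard Gaussian vector. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms.

**Self-attention layer.** For tokens $x_1,\dots,x_T\in\mathbb R^d$, the weight that query $t$ gives to key $s$ is
$$
A_{st}=\frac{\exp(x_s^\top W_{\rm QK}x_t/\lambda)}{\sum_{r\in[T]}\exp(x_r^\top W_{\rm QK}x_t/\lambda)}.
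$$
Each column of $A$ is a probability vector, and the layer outputs $W_{\rm V}XA$ with $X=[x_1\cdots x_T]$. As in Eq. (1) of [3], there is no mask. The value $\lambda=0$ denotes hardmax; ties will have probability zero.

**Assumption 1 (Random walk [3]).** The increments $x_1,x_2-x_1,\dots,x_T-x_{T-1}$ are i.i.d. $\mathcal N(0,\Sigma)$.

**Spectral parameters.** Let $W=\Sigma^{1/2}W_{\rm QK}\Sigma^{1/2}\ne0$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and set
$$
\xi=\frac{\operatorname{tr}(W)}{\|W\|_{\rm F}}\in[-\sqrt d,\sqrt d],\qquad \eta=\frac{\|W\|_{\rm F}}{\lambda}\in(0,\infty],\qquad \rho=\frac{|Wg|}{\|W\|_{\rm F}}.
$$
We do not assume symmetry. For symmetric $W_{\rm QK}$, the parameters $\xi$ and $\eta$ are those of [3], and
$$
\xi^2=\frac{d}{1+\text{variance}/\text{mean}^2}\tag{1}
$$
in terms of the mean and variance of the eigenvalues of $W$.

**Assumption 2 (Non-degeneracy).** $\sum_{j\ge4}\sigma_j^2\ge\vartheta\|W\|_{\rm F}^2$ for a fixed $\vartheta>0$.

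Every matrix of rank at least four satisfies this for some $\vartheta$. Every matrix of stable rank at least four satisfies it with $\vartheta=1/4$. Unless stated otherwise, the positive constants $c,C$ depend only on $\vartheta$, and $C_\epsilon$ depends only on $\vartheta$ and $\epsilon$.

## 3 Number of attended tokens

**Definition 1.** The *number of attended tokens* is
$$
N=\sum_{s\in[T]}\max_{t\in[T]}A_{st}\in[1,T].
$$

This is the total sensitivity of the keys with respect to the layer's own queries. Worst-case bounds on such sums appear in [11, 12], and $\log N$ is the maximal leakage of the channel $A$ [13]. The following standard facts explain why $N$ is a suitable count.

**Lemma 1.** Let $A_t$ be the $t$-th column of $A$, and let $H$ be the Shannon entropy.

1. For hardmax, $N=\operatorname{rank}(A)$ is the number of distinct selected keys.
2. For each $m\ge1$, some $A'$ with at most $m$ non-zero rows satisfies $|A_t-A'_t|^2\le N/m$ for all $t$.
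3. $H(\frac1T\sum_tA_t)-\frac1T\sum_tH(A_t)\le\log N$.

*Proof.* Hardmax columns are one-hot, which gives 1. For 2, keep the $m$ rows with the largest maxima. The discarded entries of a column are at most $N/m$ and sum to at most one. The left side of 3 equals $\min_\pi\frac1T\sum_t\mathrm{KL}(A_t\|\pi)$; take $\pi_s=\max_tA_{st}/N$. ∎

**Self-selected tokens.** Clearly $N\ge\operatorname{tr}(A)$. A token selects itself when it beats all later keys and all earlier keys. Seen from query $s$, the later scores form a driftless walk, while the earlier scores have a downward drift of about $\xi/(\rho\sqrt s)$ standard deviations per step. Let $S$ be a standard Gaussian random walk on $\mathbb R$, and put
$$
u_n=\binom{2n}{n}4^{-n},\qquad p(\mu)=\mathbb P\{S_r\le\mu r\text{ for all }r\ge1\}.
$$
Since $u_n$ is the probability that $S$ stays non-positive for $n$ steps, the natural prediction for $\mathbb E\operatorname{tr}(A)$ is
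$$
\Xi=\sum_{s\in[T]}u_{T-s}\;\mathbb E\,p\!\left(\frac{\xi_+}{\rho\sqrt s}\right).\tag{2}
$$

**Summary.** The quantity $N$ extends the rank of hardmax attention to every temperature. The main task is to count the keys that are selected only by *other* tokens.

## 4 How many tokens are attended?

**Theorem 1 (Order).** Under Assumptions 1 and 2, for all $d$, $T$, and $\eta\in(0,\infty]$,
$$
\mathbb EN\le C\left(\min\{\xi_+,\sqrt T\}+\log^3T\right).
$$
If also $\eta\ge T^{-1/8}$ and $\xi\ge-T^{1/8}$, then
$$
\mathbb EN\ge c\left(\min\{\xi_+,\sqrt T\}+\log^3T\right).
$$

The lower bound needs some restriction on both parameters. As $\eta\to0$, we have $N\to1$. For hardmax with $W=-I_d$ and $d\to\infty$, every query after the first selects the first key. We have not optimized the exponents $1/8$.

**Theorem 2 (Leading term).** Under Assumptions 1 and 2, if $\eta\ge T^{-1/8}$, then for every $\epsilon\in(0,1)$,
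$$
(1-\epsilon)\,\Xi-C_\epsilon\le\mathbb E\operatorname{tr}(A)\le\mathbb EN\le(1+\epsilon)\,\Xi+C_\epsilon\log^3T.
$$
In particular, as $T\to\infty$, with $d$, $W$, and $\eta$ allowed to vary,
$$
\mathbb EN\sim\begin{cases}\sqrt{2\pi}\;\xi\;\mathbb E[\rho^{-1}]&\text{if }\log^3T\ll\xi\ll\sqrt T,\\[2pt] 2\sqrt{T/\pi}&\text{if }\xi\gg\sqrt T.\end{cases}
$$

For $W=I_d$ and the usual temperature $\lambda=\sqrt d$, we have $\eta=1$, $\xi=\sqrt d$, and $\mathbb E[\rho^{-1}]\to1$. Hence $\mathbb EN\sim\sqrt{2\pi d}$ when $\log^6T\ll d\ll T$.

**Theorem 3 (Critical rank).** Under Assumption 1, fix $W$ of rank $k\ge1$ and use hardmax. As $T\to\infty$,
$$
\mathbb E\operatorname{rank}(A)\asymp(\log T)^{\min\{k,4\}-1},
$$
with constants depending on $W$.

**Where the three logarithms come from.** The following picture guides the proofs. A winning key must survive competition at $L$ scales of distance, so turning the query by an angle of order $1/L$ is enough to change the winner. Near position $t$, such a turn takes $t/L^2$ steps. The queries therefore split into about $L^3$ windows. Each window attends to $O(1)$ keys outside itself, and the keys it selects inside itself add up to about $\Xi$. When $k\ge4$, the query direction moves on a sphere of dimension at least three, so a positive fraction of the windows find new keys.

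**Summary.**

> **A1: How many tokens are attended?** In the range of Theorem 1, the number has order $\min\{\xi_+,\sqrt T\}+\log^3T$. When the first term dominates, it is asymptotically the expected number of tokens that select themselves.

## 5 Does a concentrated eigenspectrum prevent collapse?

**Connection to rank collapse.** By (1), reducing the eigenspectrum variance at a fixed positive mean increases $\xi$. Theorem 2 therefore supports the recommendation of [3] and quantifies its effect in one layer. It also shows three limits.

- The gain requires a positive trace.
- The order of $\mathbb EN$ changes only when $\xi\gg\log^3T$.
- No matrix satisfying Assumption 2 achieves more than $O(\sqrt{d\wedge T}+\log^3T)$.

For hardmax, $N$ bounds the rank of the output $W_{\rm V}XA$, whereas the input has rank $d\wedge T$ for non-singular $\Sigma$. The loss is caused by temporal correlation. With i.i.d. Gaussian tokens, $W=I_d$, and $d\gg\log T$, hardmax attention is the identity matrix with high probability.

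**Connection to entropy collapse.** Lemma 1, Theorem 1, and Jensen's inequality give, at every temperature,
$$
\mathbb E\,H\Big(\frac1T\sum_tA_t\Big)\le\mathbb E\,\frac1T\sum_tH(A_t)+\log\big(\min\{\xi_+,\sqrt T\}+\log^3T\big)+C.
$$
Suppose the attention entropy of [2] is bounded. Then the pooled attention has expected entropy at most $\frac12\log T+O(1)$. For $\xi\le\log^3T$, it has at most $3\log\log T+O(1)$.

**Connection to causal attention.** Under a causal mask, a token has no later competitors, so the count of self-selections changes. The bound for distant keys survives.

**Theorem 4 (Long-range causal attention).** Let $A^{\rm c}$ be the attention matrix in which query $t$ sees only the keys $s\le t$. Under Assumptions 1 and 2, for every $\xi$ and $\eta$,
$$
\mathbb E\sum_{s\in[T]}\ \max_{t:\;t-s>t/\log^2T}A^{\rm c}_{st}\le C\log^3T,
$$
where an empty maximum is zero.

For causal hardmax, a sliding window of relative length $1/\log^2T$ and an input-dependent set of $O(\log^3T)$ further keys, on average, thus contain every selected key. This resembles the pattern of recent tokens plus heavy hitters used in cache compression [14].

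> **A2: How much can the eigenspectrum help?** Concentrating it around a positive mean raises the count up to order $\sqrt{d\wedge T}+\log^3T$, and no further.

## 6 Conclusion and limitation

We determined how many tokens one self-attention layer attends to on a Gaussian random walk. The answer consists of a spectral term with an explicit constant and a term of order $\log^3T$ that does not grow with the dimension.

The work has three limitations. First, it concerns one layer, with weights independent of the input and without positional biases or normalization. A skip connection can retain information that attention discards. Second, the results are about expectations, and the constant in front of $\log^3T$ is not identified. We make no numerical claim about practical context lengths. Third, at very high temperature or very negative $\xi$, we prove an upper bound without a matching lower bound.

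## A Helper lemmas

After whitening and rescaling, we assume from now on that $\Sigma=I$ and $\|W\|_{\rm F}=1$. We write
$$
q_t=Wx_t,\qquad \rho_t=|q_t|/\sqrt t,\qquad \omega_{st}=\langle x_s,q_t\rangle,\qquad A_{st}\propto e^{\eta\omega_{st}}.
$$
The pair $(\rho_t,\omega_{tt}/t)$ has the law of $(\rho,g^\top Wg)$ for every $t$.

We use two standard Gaussian facts. A centered Gaussian quadratic form has $\psi_1$-norm at most $C$ times its standard deviation. If $Y$ and $Y'$ are linear combinations of i.i.d. standard Gaussian vectors, with coordinate variances $i$ and $j$, then $\operatorname{Var}(Y^\top WY')\le2ij$.

We also use that $u_n$ is decreasing, that $c(n+1)^{-1/2}\le u_n\le(n+1)^{-1/2}$, that $u_n\sim(\pi n)^{-1/2}$, and that $\sum_{m=0}^nu_mu_{n-m}=1$.

**Lemma 2 (Small balls).** If a matrix $U$ satisfies $\sum_{j\ge k}\sigma_j(U)^2\ge\vartheta$ with $k\le4$, then $\mathbb P\{|Ug|\le y\}\le Cy^k$. In particular, Assumption 2 gives $\mathbb P\{\rho\le y\}\le Cy^4$ and $\mathbb E\rho^{-2}\le C$.

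*Proof.* Each residue class of indices modulo $k$ carries squared singular values of total at least $\vartheta/k$. Hence
$$
\mathbb Ee^{-|Ug|^2/y^2}=\prod_j(1+2\sigma_j(U)^2/y^2)^{-1/2}\le\big(1+2\vartheta/(ky^2)\big)^{-k/2}.
$$
Apply Markov's inequality. ∎

**Lemma 3 (Chaining).** Let $\nu$ be a measure of mass at most one, let $\alpha\in\{1,2\}$, and let $Y_0=0,Y_1,\dots,Y_\ell$ satisfy $\nu\{|Y_i-Y_j|>y\sqrt{|i-j|}\}\le Ce^{-cy^\alpha}$ for all $i,j,y$. Then $\nu\{\max_i|Y_i|>y\sqrt\ell\}\le C'e^{-c'y^\alpha}$, where $C',c'$ depend only on $C,c$.

*Proof.* Each $Y_j$ is a sum of dyadic increments, at most one of each length $2^i\le\ell$. Give each of the at most $\ell2^{-i}$ increments of length $2^i$ the threshold $y2^{i/2}(1+\log_2(\ell2^{-i}))$. Summed over $i$, these thresholds are $O(y\sqrt\ell)$. A union bound proves the claim for large $y$, and small $y$ is trivial. ∎

For $\mu\ge0$, let $p_n(\mu)=\mathbb P\{S_r\le\mu r,\ 1\le r\le n\}$, so that $p_n(0)=u_n$.

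**Lemma 4 (Linear barrier).**

1. The ratio $p_n(\mu)/u_n$ is non-decreasing in $n$.
2. $p(\mu)\le p_n(\mu)\le p(\mu)+u_n$.
3. The ratio $p(\mu)/\mu$ is non-increasing and tends to $\sqrt2$ as $\mu\downarrow0$. Consequently, $p$ is $\sqrt2$-Lipschitz and $p(\mu)\asymp1\wedge\mu$.

*Proof.* Put $\alpha_k=\mathbb P\{S_k\le\mu k\}$, which is non-decreasing and at least $1/2$. Sparre Andersen's identity [15] gives
$$
np_n=\sum_{k=1}^n\alpha_kp_{n-k},\qquad p=\exp\Big(-\sum_{k\ge1}\frac{1-\alpha_k}{k}\Big).
$$
Subtracting consecutive instances of the first identity gives $np_n-(n-1)p_{n-1}\ge p_{n-1}/2$, with equality for $\mu=0$. This proves 1.

Let $\tau_\mu$ be the first $k$ with $S_k>\mu k$. A change of measure gives
$$
\mathbb P\{\tau_\mu=k\}=\mathbb E\big[e^{-\mu S_k-\mu^2k/2};\tau_0=k\big]\le\mathbb P\{\tau_0=k\}.
$$
Summing over $k>n$ proves 2.

Let $\varphi$ be the standard normal density. Then
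$$
(\log p)'=\sum_k\frac{\varphi(\mu\sqrt k)}{\sqrt k}\le\int_0^\infty\frac{\varphi(\mu\sqrt x)}{\sqrt x}\,dx=\frac1\mu,
$$
so $p(\mu)/\mu$ is non-increasing. The asymptotic $p(\mu)\sim\sqrt2\mu$ is classical [16]. The consequences follow because $p$ is non-decreasing. ∎

The next lemma combines two known devices: log-concavity in the barrier (see [17]) and a Cameron–Martin shift followed by Jensen's inequality (see [18]). We need the resulting bounds to share one explicit linear functional.

**Lemma 5 (Moving barrier).** Let $\mu\ge0$ and $f(h)=\mathbb P\{S_r\le\mu r+h_r,\ 1\le r\le n\}$, with $h_0=0$. There are weights $w_r>0$ such that, for all $h\in\mathbb R^n$,
$$
p_n(\mu)\,e^{\langle w,h\rangle-\frac12\sum_r(h_r-h_{r-1})^2}\le f(h)\le p_n(\mu)\,e^{\langle w,h\rangle}.
$$
For an absolute constant $C_0\ge1$, they satisfy $\sum_rw_r(r\wedge\ell)\le C_0\sqrt\ell$ for all $\ell\ge1$. If $\mu=0$, then $w_r\ge(2\pi)^{-1/2}r^{-3/2}$.

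*Proof.* Take $w=\nabla\log f(0)$. By Prékopa's theorem, marginals of log-concave functions are log-concave. So $\log f$ is concave, which gives the upper bound. Writing dots for increments,
$$
f(h)=e^{-|\dot h|^2/2}\,\mathbb E\big[e^{-\langle\dot h,\dot S\rangle};\ S_r\le\mu r\text{ for }r\le n\big].\tag{3}
$$
Thus $\log f+|\dot h|^2/2$ is convex, which gives the lower bound.

To compute $\partial_rf(0)$, condition on $S_r=\mu r$. By cyclic symmetry, an $r$-step bridge stays non-positive with probability $1/r$. Therefore
$$
w_r=\frac{\varphi(\mu\sqrt r)}{r^{3/2}}\,\frac{p_{n-r}(\mu)}{p_n(\mu)}\le Cr^{-3/2}\sqrt{\frac{n+1}{n-r+1}},
$$
by Lemma 4(1). Summing separately over $r\le n/2$ and $r>n/2$ gives the bound $C_0\sqrt\ell$. The last claim follows from $u_{n-r}\ge u_n$. ∎

For $\beta\in(0,\infty)$, define
$$
F_\beta(y)=\Big(1+\sum_{r=1}^ne^{\beta y_r}\Big)^{-1/2},\qquad\psi(\ell)=\sqrt\ell\wedge\beta\ell.
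$$
For $\beta=\infty$, put $F_\infty(y)=\mathbf 1\{y\le0\}$ and $\psi(\ell)=\sqrt\ell$. In all cases, $\psi(\ell)/\sqrt\ell$ is non-decreasing.

**Lemma 6 (Soft barrier).** For all $n\ge0$ and $\beta\in(0,\infty]$, there is $w\in[0,\infty)^n$ such that
$$
\mathbb EF_\beta(S-h)\le C(n+1)^{-1/2}e^{\langle w,h\rangle}\quad\text{for all }h\in\mathbb R^n.
$$
Moreover, $\sum_rw_r(r\wedge\ell)\le C\psi(\ell)$ for all $\ell\ge1$, and $\sum_rw_rr\ge c\psi(n)$. The constants are absolute.

*Proof.* The case $\beta=\infty$ follows from Lemma 5, and $n=0$ is trivial. Otherwise set
$$
m=(n+1)\wedge\lceil(4C_0/\beta)^2\rceil,\qquad k=\lfloor(n+1)/m\rfloor-1,\qquad b=\beta\sqrt m/2.
$$
Let $\bar w_1,\dots,\bar w_k$ be the weights of Lemma 5 for $k$ steps and $\mu=0$. Put $\bar w_0=b-\sum_{j\ge1}\bar w_j$. If $k\ge1$, then $b\ge2C_0$. Hence $\bar w_0\in[b/2,b]$ in every case.

For $0\le i<m$, let
$$
M_i=m^{-1/2}\max_{0\le j\le k}(S_{i+jm}-S_i-h_{i+jm})\ \ge\ -h_i/\sqrt m.
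$$
This variable is independent of $S_i$. Lemma 5 gives
$$
\mathbb Ee^{-bM_i}=\int_{-h_i/\sqrt m}^\infty be^{-by}\,\mathbb P\{M_i\le y\}\,dy\le2u_k\exp\Big(m^{-1/2}\sum_{j=0}^k\bar w_jh_{i+jm}\Big).
$$
Keep only the largest term in each residue class and apply the AM–GM inequality:
$$
F_\beta(S-h)\le m^{-1/2}\prod_{i<m}\big(e^{-\beta S_i/2-bM_i}\big)^{1/m}.
$$
We have $\beta^2i\le16C_0^2$ and $m(k+1)\ge(n+1)/2$. Hölder's inequality now proves the first claim, with $w_{i+jm}=m^{-3/2}\bar w_j$ and all remaining weights zero.

These weights sum to at most $\beta/2$, which gives the upper estimate for $\ell\le\beta^{-2}$. For $\ell>\beta^{-2}$ we have $m\le C\ell$, and
$$
\sum_rw_r(r\wedge\ell)\le\frac\beta2(m-1)+2\sqrt m\sum_{j\ge1}\bar w_j\big(j\wedge\lceil\ell/m\rceil\big)\le C\sqrt\ell.
$$
If $k\ge1$, then $\sum_rw_rr\ge\sqrt m\sum_j\bar w_jj\ge c\sqrt{mk}\ge c'\sqrt n$. If $k=0$, then $m>(n+1)/2$ and $\sum_rw_rr=\beta(m-1)/4\ge c\beta n$. ∎

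## B One window of queries

All constants in this appendix are absolute. Let $G$ be the event that, for all $t,t'\in[T]$,
$$
|q_t-q_{t'}|\le C_1L\sqrt{|t-t'|},\qquad|W^\top x_t|\le C_1L\sqrt t,\qquad|\omega_{tt}/t-\xi|\le C_1L.
$$
For a large enough constant $C_1$, a union bound gives $\mathbb P(G^c)\le1/T$. Fix $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0\le1/(4C_1)$ is a sufficiently small constant.

Consider a window $J=\{a,\dots,b\}\subset[T]$ with $\ell=b-a$. **In this appendix, expectations are conditional on $x_a$.** Put
$$
\gamma=\omega_{aa}/a,\qquad\mu=\gamma/|q_a|,\qquad\beta=\eta|q_a|.
$$
We call $J$ *regular* if
$$
\ell\le\epsilon^2|q_a|^2/L^2,\qquad\ell\le\epsilon^2a,\qquad|W^\top x_a|\le C_1L\sqrt a,\qquad|\gamma-\xi|\le C_1L.
$$
These conditions depend only on $x_a$. We assume that they hold.

### B.1 Decomposition of the scores

Let $v=q_a/|q_a|$ and write
$$
x_r=\frac{r\wedge a}{a}x_a+B_rv+z_r,\qquad z_r\perp v.
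$$
The process $B$ is a standard Gaussian bridge on $[0,a]$, followed by an independent standard walk. The coordinates of $z$ in $v^\perp$ are independent copies of $B$, and they are independent of $B$.

For $t\in J$ we have $q_t-q_a=B_tWv+Wz_t$. Define
$$
c_t=\frac{\langle v,q_t\rangle}{|q_a|},\qquad M=\max_{t\in J}\frac{|B_t|}{\sqrt\ell},\qquad V=\max_{t\in J}\frac{|\langle v,Wz_t\rangle|}{\sqrt\ell},
$$
with $0/0=0$. Then $\|V\|_{\psi_2}\le C$, and
$$
|c_t-1|\le\epsilon(M+V)/L\ \text{ always},\qquad|c_t-1|\le C_1\epsilon\le1/4\ \text{ on }G.\tag{4}
$$

Fix a key $s\in[T]$, and put
$$
y_r=\frac{r\wedge a-s\wedge a}{a}x_a+z_r-z_s,\qquad o_{rt}=(r\wedge t-s\wedge t)-(r\wedge a-s\wedge a).
$$
Expanding $\langle x_r-x_s,q_t\rangle$ gives
$$
\omega_{rt}-\omega_{st}=|q_a|c_t(B_r-B_s)+\gamma(r\wedge t-s\wedge t)+B_t\langle y_r,Wv\rangle+\big(\langle y_r,Wz_t\rangle-\gamma o_{rt}\big).\tag{5}
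$$
We control the last two terms by
$$
e_r=\frac{\sqrt\ell\,|\langle y_r,Wv\rangle|}{|q_a|},\qquad e'_r=\max_{t\in J}\frac{|\langle y_r,Wz_t\rangle-\gamma o_{rt}|}{|q_a|}.
$$
Both are functions of $z$, so they are independent of $B$. With $j=|r-s|$, we claim that
$$
\|e_r\|_{\psi_2}+\|e'_r\|_{\psi_1}\le C\epsilon\left(\frac{j\wedge a}{\sqrt a}+\frac{\sqrt j}{L}+\frac{j\wedge\ell}{\sqrt\ell}\right).\tag{6}
$$
Recall that $\sqrt\ell/|q_a|\le\epsilon/L$. There are three contributions.

- The $x_a$-part of $y_r$ gives the first term, since $|W^\top x_a|\le C_1L\sqrt a$.
- The Gaussian variable $\langle z_r-z_s,Wv\rangle$ has variance at most $j$. The centered version of $t\mapsto\langle z_r-z_s,Wz_t\rangle$ has increments that are quadratic forms of variance at most $2j|t-t'|$. By Lemma 3, its maximum has $\psi_1$-norm at most $C\sqrt{j\ell}$. These give the second term.
- The mean of $\langle z_r-z_s,Wz_t\rangle$ is $(\xi-v^\top Wv)\,o_{rt}$, and $|o_{rt}|\le j\wedge\ell$. It differs from $\gamma o_{rt}$ by at most $CL(j\wedge\ell)$, which gives the third term.

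Finally, define the deterministic drift
$$
D_r=\min\{\kappa\mu(r\wedge t-s\wedge t):\ t\in J,\ |\kappa-1|\le2C_1\epsilon\}.
$$
By (4) and (5), on $G$ and for all $t\in J$,
$$
\frac{\omega_{rt}-\omega_{st}}{|q_a|c_t}\ \ge\ Y_r:=B_r-B_s+D_r-2(Me_r+e'_r).\tag{7}
$$
Note that $Y_s=0$.

### B.2 Freezing the query

Let $I=[s-n_-,s+n_+]\subset[T]$. Let $A^I_{st}\ge A_{st}$ be the weight computed using only the keys in $I$. We use two non-increasing test functions:
$$
\mathcal F^{\rm soft}(Y)=F_\beta\big((Y_{s-j})_{j=1}^{n_-}\big)\,F_\beta\big((Y_{s+j})_{j=1}^{n_+}\big),\qquad\mathcal F^{\rm hard}(Y)=\mathbf 1\{Y_r\le\epsilon\text{ for }r\in I\setminus\{s\}\}.
$$
The second is allowed only when $\beta\ge4L/\epsilon$.

Call $w\in[0,\infty)^T$ *admissible* if $w_s=0$ and $\sum_rw_r(|r-s|\wedge j)\le C\sqrt j$ for all $j\ge1$. Here $C$ is fixed so that weights from Lemma 5 or 6, placed on the two sides of $s$, are admissible. Summing over dyadic $j$ shows that admissible weights satisfy $\sum_rw_r\sqrt{|r-s|}\le C'L$.

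**Lemma 7.** Let $\mathcal F$ be an allowed test function. Suppose that, for some $K$ and some admissible $w$,
$$
\mathbb E\,\mathcal F(B-B_s+D-h)\le Ke^{\langle w,h\rangle}\quad\text{for all }h\in\mathbb R^T.\tag{8}
$$
Then $\mathbb E[\mathbf 1_G\max_{t\in J}A^I_{st}]\le(1+C\sqrt\epsilon)K+T^{-2}$.

*Proof.* **Step 1: a pointwise bound.** We show that on $G$,
$$
\max_{t\in J}A^I_{st}\le T^{-2}+e^{4\epsilon(M+V)}\mathcal F(Y).\tag{9}
$$
For $\beta=\infty$, this is immediate from (7). For the hard test, if $Y_r>\epsilon$ for some $r\in I$, then $A^I_{st}\le e^{-\beta c_t\epsilon}\le T^{-2}$.

For the soft test, let $Z(\beta)=\sum_{r\in I}e^{\beta Y_r}\ge1$. Then $A^I_{st}\le1/Z(c_t\beta)$ and $1/Z(\beta)\le\mathcal F^{\rm soft}(Y)$. If $c_t\ge1$, then $Z(c_t\beta)\ge T^{1-c_t}Z(\beta)$. If $c_t\le1$, then $Z(c_t\beta)\ge Z(\beta)^{c_t}$. Distinguishing whether $Z(\beta)\le T^4$, we obtain in both cases
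$$
1/Z(c_t\beta)\le T^{-2}+T^{4|c_t-1|}/Z(\beta).
$$
Now (9) follows from (4).

**Step 2: the dependence of $M$ on $B$.** Condition also on $z$. For each integer $m\ge1$, put $h^m=2(me+e')$ and define
$$
d\nu_m=K^{-1}e^{-\langle w,h^m\rangle}\,\mathcal F(B-B_s+D-h^m)\,d\mathbb P.
$$
By (8), this measure has mass at most one.

Take $a\le i<i'\le b$. Exponential tilting by $\theta(B_{i'}-B_i)$ adds $\theta$ to each of the i.i.d. increments between $i$ and $i'$. This shifts $B_r-B_s$ by at most $|\theta|(|r-s|\wedge(i'-i))$. Since (8) holds for every $h$, admissibility gives
$$
\int e^{\theta(B_{i'}-B_i)}\,d\nu_m\le\exp\Big(\tfrac12\theta^2(i'-i)+C|\theta|\sqrt{i'-i}\Big).
$$
Chernoff's bound and Lemma 3 then yield $\nu_m\{M>m-1\}\le Ce^{-cm^2}$.

**Step 3: averaging.** Let $m_0=\lceil\epsilon^{-1/2}\rceil$ and $H_m=4\epsilon(m+V)+\langle w,h^m\rangle$. Split into the events $\{M\le m_0\}$ and $\{m-1<M\le m\}$ for $m>m_0$. Since $\mathcal F$ is non-increasing,
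$$
\mathbb E\big[e^{4\epsilon(M+V)}\mathcal F(Y)\mid z\big]\le K\Big(e^{H_{m_0}}+C\sum_{m>m_0}e^{-cm^2}e^{H_m}\Big).
$$
By (6), admissibility, and the triangle inequality,
$$
\|\langle w,e\rangle\|_{\psi_2}+\|\langle w,e'\rangle\|_{\psi_1}\le C\epsilon.
$$
Hölder's inequality therefore gives $\mathbb Ee^{H_m}\le\exp(C\epsilon m+C\epsilon^2m^2)$. For small $\epsilon_0$, the right side of the previous bound has expectation at most $(1+C\sqrt\epsilon)K$. ∎

### B.3 Keys attended from a window

**Lemma 8.** For a regular window $J$:

1. $\sum_{s\notin J}\mathbb E[\mathbf 1_G\max_{t\in J}A_{st}]\le C$. The same bound holds for $A^{\rm c}$ with the sum taken over $s<a$.
2. For $s\in J$,
$$
\mathbb E\big[\mathbf 1_G\max_{t\in J}A_{st}\big]\le u_{T-s}\big(\Lambda\,p(\mu_+)+C(\epsilon a)^{-1/2}\big)+T^{-2}.
$$
Here $\Lambda=C$ in general, and $\Lambda=1+C\sqrt\epsilon$ if $\beta\ge4L/\epsilon$.

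*Proof.* The density of $n<a$ increments of an $a$-step bridge is at most $(1-n/a)^{-1/2}$ times the i.i.d. Gaussian density. We always choose $I$ to contain at most $a/2$ bridge increments. Up to this density factor, the two sides of $s$ are independent standard walks. For the soft test, Lemma 6 then gives (8) with
$$
K=C\big((n_-+1)(n_++1)\big)^{-1/2}e^{-\langle w,D\rangle}.\tag{10}
$$
It remains to choose $n_\pm$ and apply Lemma 7. The terms $T^{-2}$ contribute at most one to the sum in part 1.

Let $n_*$ be the largest integer in $[0,T]$ with $|\mu|\psi(n_*)\le1$. Then
$$
(n_*+1)^{-1/2}\le(1\wedge|\mu|)+T^{-1/2},\qquad|\mu|\psi(n)\ge\sqrt{n/(n_*+1)}\quad\text{for }n_*<n\le T.\tag{11}
$$

**Case $s>b$.** Take $I=[b,T]$, on which $D=0$. Then $K\le C((s-b+1)(T-s+1))^{-1/2}$, whose sum over $s$ is bounded.

**Case $s<a$.** Put $m_-=\lfloor(s-1)/2\rfloor$ and $m_+=\lfloor(a-s)/2\rfloor$. Suppose first that $\mu\ge0$, and take $n_-=m_-\wedge n_*$ and $n_+=m_+$. On $I$ we have $D_{s-j}\ge-2\mu j$ and $D_{s+j}\ge\mu j/2$. Lemma 6 gives $\langle w,D\rangle\ge-C+c\mu\psi(m_+)$. By (10) and (11),
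$$
K\le C\left(\frac1{\sqrt{m_-+1}}+\frac1{\sqrt{n_*+1}}\right)\frac{e^{-c\sqrt{m_+/(n_*+1)}}}{\sqrt{m_++1}}.
$$
Each of the two terms has a bounded sum over $s<a$. For $\mu<0$, exchange left and right. In either case $I\subset[1,a]$, so $A^{\rm c}_{st}\le A^I_{st}$ for $t\in J$. This completes part 1.

**Case $s\in J$, $\mu\ge0$.** Here $D_{s+j}\ge0$ and $D_{s-j}\ge-(1+2C_1\epsilon)\mu j$. Take $n_+=T-s$ and $n_-=n_*\wedge\lfloor a/2\rfloor$. Then $\langle w,D\rangle\ge-C$. By (10), (11), and Lemma 4,
$$
K\le Cu_{T-s}\big(p(\mu)+a^{-1/2}\big).
$$
If $\beta\ge4L/\epsilon$, use instead the hard test with $n_-=\lfloor\epsilon a\rfloor$. Apply Lemma 5 with slope $(1+2C_1\epsilon)\mu$ on the left and slope zero on the right. This gives (8) with
$$
K=(1-\epsilon)^{-1/2}e^{C\epsilon}\,p_{n_-}\big((1+2C_1\epsilon)\mu\big)\,u_{T-s}\le(1+C'\epsilon)\big(p(\mu)+(\epsilon a)^{-1/2}\big)u_{T-s},
$$
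where the inequality uses Lemma 4(2) and 4(3).

**Case $s\in J$, $\mu<0$.** Now $D_{s+j}\ge-2|\mu|(j\wedge\ell)$ and $D_{s-j}\ge\frac12|\mu|(j-j\wedge\ell)$. Use the soft test with $n_-=\lfloor a/2\rfloor$ and $n_+=T-s$. Lemma 6 gives
$$
\langle w,D\rangle\ge|\mu|\big(c\psi(n_-)-C\psi(\ell)\big)\ge0.
$$
The last inequality holds because $\ell\le\epsilon^2a$ and $\psi(n)/\sqrt n$ is non-decreasing. Hence $K\le Ca^{-1/2}u_{T-s}$. ∎

## C Proofs

Expectations are unconditional again. Assumption 2 is in force in C.1–C.3.

### C.1 The size of Ξ

By Lemma 4(3), $\mathbb E\,p(y/\rho)\le p(y)\,\mathbb E\max\{1,\rho^{-1}\}$. Also $\mathbb P\{\rho\le2\}\ge3/4$, since $\mathbb E\rho^2=1$. With Lemma 2, these give
$$
\mathbb E\,p(y/\rho)\asymp p(y),\qquad\mathbb E\big[p(y/\rho);\ \rho\le2\sqrt\epsilon\big]\le C\sqrt\epsilon\;\mathbb E\,p(y/\rho).\tag{12}
$$
Consequently,
$$
\Xi\asymp\sum_su_{T-s}\,(1\wedge\xi_+s^{-1/2})\asymp\min\{\xi_+,\sqrt T\}.\tag{13}
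$$

Suppose that $\xi>0$ and $\xi/\sqrt T\to0$. The Riemann sum $\sum_su_{T-s}s^{-1/2}$ tends to $\sqrt\pi$. Since $p(\mu)\le\sqrt2\mu$, we get $\Xi\le(1+o(1))\sqrt{2\pi}\,\xi\,\mathbb E\rho^{-1}$. For the reverse bound, restrict to $s\ge\epsilon T$ and $\rho\ge\epsilon$, where $p(\mu)/\mu\to\sqrt2$ uniformly. Then let $\epsilon\downarrow0$, using $\mathbb E[\rho^{-1};\rho<\epsilon]\le C\epsilon$ and $\mathbb E\rho^{-1}\ge1$.

If $\xi/\sqrt T\to\infty$, the expectations in (2) tend to one uniformly in $s$. Hence $\Xi\sim\sum_{n<T}u_n\sim2\sqrt{T/\pi}$.

### C.2 Upper bounds in Theorems 1, 2, and 4

**Covering the queries.** For $k\ge0$, put $\delta_k=\epsilon^34^{-k}/L^2$. Partition $[T]$ from left to right into windows $\{a,\dots,(a+\lfloor\delta_ka\rfloor)\wedge T\}$, which we call the windows of level $k$. There are at most $CL/\delta_k$ of them. A level-$k$ window with left endpoint $a$ is *active* if
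$$
\rho_a\ge\sqrt\epsilon\quad(k=0),\qquad\qquad\sqrt\epsilon\,2^{-k}\le\rho_a\le4\sqrt\epsilon\,2^{-k}\quad(k\ge1).
$$
Activity depends only on $x_a$. On $G$, every active window is regular. By Lemma 2, the expected number of active windows is at most
$$
C\epsilon^{-3}L^3\Big(1+\sum_{k\ge1}4^k16^{-k}\Big)\le C_\epsilon L^3.\tag{14}
$$

On $G$, the active windows almost surely cover $[T]$. Indeed, let $a_k$ be the left endpoint of the level-$k$ window containing $t$. Since $a_k=t$ eventually, there is a least $k$ with $\rho_{a_k}\ge\sqrt\epsilon\,2^{-k}$. If $k=0$, we are done. Otherwise $|a_k-a_{k-1}|\le\delta_{k-1}a_k$, and so
$$
\rho_{a_k}\le\sqrt2\,\rho_{a_{k-1}}+C_1L\sqrt{\delta_{k-1}}\le(2\sqrt2+2C_1\epsilon)\sqrt\epsilon\,2^{-k}\le4\sqrt\epsilon\,2^{-k}.
$$

**Summing over windows.** The event $G^c$ contributes at most one to $\mathbb EN$. On $G$, we have
$$
N\le\sum_{J\text{ active}}\ \sum_s\ \max_{t\in J}A_{st}.
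$$
By Lemma 8 and (14), the keys $s\notin J$ and all the terms $T^{-2}$ contribute at most $C_\epsilon L^3$ in expectation.

For $s\in J$ we have $a\le s\le(1+\epsilon)a$. Lemma 4(3) gives
$$
p(\mu_+)\le(1+\epsilon)\,p\!\left(\frac{\xi_+}{\rho_a\sqrt s}\right)+\frac{2|\gamma-\xi|}{\rho_a\sqrt s}.
$$
The law of $(\rho_a,\gamma)$ does not depend on $a$. A given value of $\rho$ meets the activity condition for at most three levels $k\ge1$, and it does so only if $\rho\le2\sqrt\epsilon$. By Cauchy–Schwarz, $\mathbb E[|\gamma-\xi|/\rho_a]\le C$.

The error terms $2|\gamma-\xi|/(\rho_a\sqrt s)$ and $C(\epsilon a)^{-1/2}$ therefore contribute at most $C_\epsilon\sum_su_{T-s}s^{-1/2}\le C'_\epsilon$. By (12), the main terms at levels $k\ge1$ contribute at most $C\sqrt\epsilon\,\Xi$. The main terms at level zero contribute at most $C\,\Xi$. Taking $\epsilon=\epsilon_0$ and using (13) proves the upper bound in Theorem 1.

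Now suppose that $\eta\ge T^{-1/8}$. We may assume that $T$ is large in terms of $\epsilon$, since $N\le T$. The keys $s<\sqrt T$ contribute at most $C\sum_{s<\sqrt T}u_{T-s}\le C'$ to the main terms. For $s\ge\sqrt T$ in an active level-zero window,
$$
\beta=\eta\rho_a\sqrt a\ge\tfrac12\sqrt\epsilon\,T^{1/8}\ge4L/\epsilon.
$$
Thus $\Lambda=1+C\sqrt\epsilon$ applies, and $\mathbb EN\le(1+C\sqrt\epsilon)\Xi+C_\epsilon L^3$. Renaming $\epsilon$ proves the upper bound in Theorem 2.

For Theorem 4, take $\epsilon=\epsilon_0$. If $t\in J$ and $t-s>t/L^2$, then $s<a$. The theorem follows from the causal statement in Lemma 8(1), the covering, and (14). ∎

### C.3 Lower bound in Theorem 2

Condition on $x_s$ and use the decomposition of B.1 with $a=t=s$. It reads
$$
\omega_{rs}-\omega_{ss}=|q_s|\big(B_r-\mu(s-r)_+\big),\qquad\mu=\frac{\omega_{ss}}{s|q_s|}.
$$
Let $E_s$ be the event that $B_r-\mu(s-r)_+\le-\epsilon$ for all $r\in[T]\setminus\{s\}$. Its constraints for $r>s$ and for $r<s$ are independent. By Lemma 5, those for $r>s$ hold with probability at least $e^{-C\epsilon}u_{T-s}$.

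For $r<s$, represent the bridge as $B_{s-j}=S_j-jS_s/s$. Put $y=\epsilon^{-1/2}$ and $\mu'=\mu-y/\sqrt s$, and suppose that $\mu'\ge0$. The constraints hold if $S_j\le\mu'j-\epsilon$ for all $1\le j\le s$ and $S_s\ge-y\sqrt s$.

By Lemma 5, the first condition has probability at least $e^{-C\epsilon}p_s(\mu')$. By (3) with $h_j=yj/\sqrt s$, and Lemma 5 again,
$$
\mathbb P\{S_j\le\mu'j\text{ for }j\le s,\ S_s<-y\sqrt s\}\le e^{-y^2/2}f(h)\le e^{-y^2/2+Cy}\,p_s(\mu').
$$
Hence, whatever the sign of $\mu'$,
$$
\mathbb P(E_s\mid x_s)\ge(1-C\epsilon)\,u_{T-s}\,p(\mu'_+).
$$

Take $T$ large in terms of $\epsilon$, and suppose that $s\ge\sqrt T$ and $\rho_s\ge\sqrt\epsilon$. Then $\eta|q_s|\epsilon\ge2L$, so $A_{ss}\ge1/(1+T^{-1})$ on $E_s$. By the Lipschitz property of $p$,
$$
p(\mu'_+)\ge p\!\left(\frac{\xi_+}{\rho_s\sqrt s}\right)-\frac{\sqrt2}{\sqrt s}\left(y+\frac{|\omega_{ss}/s-\xi|}{\rho_s}\right).
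$$
Sum over $s\ge\sqrt T$. The omitted indices contribute at most $C$ to $\Xi$, and (12) controls the event $\rho_s<\sqrt\epsilon$. We obtain
$$
\mathbb E\operatorname{tr}(A)\ge(1-C\sqrt\epsilon)\,\Xi-C_\epsilon.
$$
Bounded $T$ is absorbed into $C_\epsilon$. Together with C.1 and C.2, this proves Theorem 2. ∎

### C.4 The logarithmic lower bound

**Lemma 9.** Let $k\in\{2,3,4\}$ and $\sum_{j\ge k}\sigma_j^2\ge\vartheta$. If $\eta\ge T^{-1/8}$ and $\xi\ge-T^{1/8}$, then $\mathbb EN\ge cL^{k-1}$.

The proof estimates the probability that two queries collide and then applies Cauchy–Schwarz. Two-query estimates of this type are used for i.i.d. tokens in [10].

*Proof.* Since $N\ge1$, we may take $T$ large. Put $n_0=\lfloor\sqrt T\rfloor$, $n=T-n_0$, and $\mathcal I=[T^{1/3},n_0]\cap\mathbb Z$. For $t\in\mathcal I$, let $\tau(t)$ maximize $\omega_{st}$ over $s\in[n_0,T]$. Given $x_1,\dots,x_{n_0}$, the process
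$$
U_j=(\omega_{n_0+j,t}-\omega_{n_0,t})/|q_t|,\qquad0\le j\le n,
$$
is a standard walk.

**Step 1: the key $\tau(t)$ is attended.** With probability $1-o(1)$, uniformly in $t$ and $W$, the following four statements hold.

- $|q_t|\ge\sqrt t/L$, by Lemma 2.
- $\max_jU_j\ge\sqrt T/L$, by Donsker's theorem.
- The maximum of $U$ exceeds every other value by at least $1/L$. By Lemma 5, this has probability at least $e^{-C/L}\sum_mu_mu_{n-m}=e^{-C/L}$.
- $\max_{r\le n_0}(\omega_{rt}-\omega_{n_0,t})\le2T^{3/8}\sqrt t$. These quadratic forms have mean $\xi(r\wedge t-t)\le T^{1/8}t$ and variance at most $2n_0t$, so a union bound applies.

On this event, $\tau(t)$ beats every other key by at least $\sqrt t/L^2$. Since $\eta\sqrt t/L^2\ge T^{1/24}/L^2\ge L$, we get $A_{\tau(t),t}\ge1/2$. Call $t$ *good* if $A_{\tau(t),t}\ge1/2$. Each $t\in\mathcal I$ is good with probability at least $1/2$.

**Step 2: two directions.** Let $\theta$ be the angle between $q_t$ and $q_{t'}$. We claim that
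$$
\mathbb P\{\tau(t)=\tau(t')\mid x_1,\dots,x_{n_0}\}\le e^{-c\theta L}.\tag{15}
$$
The cases $\theta\in\{0,\pi\}$ are trivial. Otherwise, take coordinates along and across the bisector of the two directions. A walk stays non-positive in both directions for $m$ steps exactly when
$$
S_r\le-\tan(\theta/2)\,|S'_r|\quad\text{for all }r\le m,
$$
where $S$ and $S'$ are independent standard walks.

Put $y=\theta/(16\pi)\le1/16$ and $R=\sum_{r\le m}r^{-3/2}|S'_r|$. By Lemma 5, conditionally on $S'$, this event has probability at most $u_me^{-yR}$.

Let $\mathcal H_m=\sum_{r\le m}1/r$. Then $\mathbb ER=\sqrt{2/\pi}\,\mathcal H_m$. As a function of the increments of $S'$, the variable $R$ has squared Lipschitz constant at most
$$
\sum_{i\le m}\Big(\sum_{r\ge i}r^{-3/2}\Big)^2\le9\mathcal H_m.
$$
Gaussian concentration gives
$$
\mathbb Ee^{-yR}\le\exp\big(-y\sqrt{2/\pi}\,\mathcal H_m+\tfrac92y^2\mathcal H_m\big)\le(m+1)^{-y/2}.
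$$
Decompose according to the location of the common maximum. The left side of (15) is at most
$$
\sum_mu_mu_{n-m}\big((m+1)(n-m+1)\big)^{-y/2}\le(n+1)^{-y/2}.
$$
This proves (15).

**Step 3: the angle.** Let $t<t'$ and $\Delta=1-t/t'$. Condition on $x_t$, put $v=q_t/|q_t|$, and let $P$ be the projection onto $v^\perp$. Writing $q_{t'}=q_t+\sqrt{t'-t}\,Wg$, we have
$$
\theta\ge\sin\theta\ge\sqrt\Delta\,\frac{|PWg|}{\rho_t+|Wg|}.
$$
For $y\le1/2$, the event $\theta\le y\sqrt\Delta$ therefore implies $|PWg|\le2y(\rho_t+|v^\top Wg|)$.

Singular values interlace, so $\sum_{j\ge k-1}\sigma_j(PW)^2\ge\vartheta$. Khatri's inequality [19] states that a symmetric convex set and a symmetric slab are positively correlated under a centered Gaussian law. Combining it with Lemma 2 gives
$$
\mathbb P\{\theta\le y\sqrt\Delta\mid x_t\}\le\sum_{m\ge0}\mathbb P\{|PWg|\le2y(\rho_t+m+1)\}\,\mathbb P\{|v^\top Wg|\ge m\}\le Cy^{k-1}(1+\rho_t)^{k-1}.
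$$
Averaging gives $\mathbb P\{\theta\le y\sqrt\Delta\}\le Cy^{k-1}$, which is also trivially true for $y>1/2$. With (15),
$$
\mathbb P\{\tau(t)=\tau(t')\}\le C\min\{1,(L^2\Delta)^{-(k-1)/2}\}.\tag{16}
$$

**Step 4: counting.** Let $\pi_t\propto1/t$ be a probability vector on $\mathcal I$, so that $\pi_t\le C/(Lt)$. Put
$$
Q=\sum_{t,t'\in\mathcal I}\pi_t\pi_{t'}\mathbf 1\{\tau(t)=\tau(t')\}.
$$
For fixed $t'$, sum (16) over $t\le t'$ with weights $1/t$. The range $t\le t'/2$ contributes at most $CL^{2-k}$. The remaining range contributes at most
$$
\frac C{t'}+C\int_0^1\min\{1,(L^2x)^{-(k-1)/2}\}\,dx\le C'L^{2-k}\qquad(k=2,3,4).
$$
Hence $\mathbb EQ\le CL^{1-k}$.

The good queries have at most $2N$ distinct values of $\tau$. By Cauchy–Schwarz, their total $\pi$-mass is at most $\sqrt{2NQ}$. Taking expectations gives $1/2\le\sqrt{2\,\mathbb EN\,\mathbb EQ}$, which proves the lemma. ∎

### C.5 Completion of Theorems 1 and 3

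Theorem 2 with $\epsilon=1/2$, together with (13) and $N\ge1$, gives $\mathbb EN\ge c\min\{\xi_+,\sqrt T\}$. Lemma 9 with $k=4$ gives $\mathbb EN\ge cL^3$. This completes Theorem 1.

For fixed $W$ of rank $k\ge4$, Theorem 3 follows from Theorem 1 and Lemma 1. For $k\le3$, each selected key is a vertex of the convex hull of the points $W^\top x_s$. These points form a non-degenerate Gaussian walk in a $k$-dimensional space. By [5, Theorem 1.2 and Remark 1.4], the expected number of vertices is asymptotic to $2L^{k-1}/(k-1)!$. The matching lower bound is Lemma 9 for $k=2,3$, and it is trivial for $k=1$. ∎
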